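# The Exact Cost of Higher-Order Beliefs in Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a convex Bayesian game solves a variational inequality in a Hilbert space of strategies. When the players hold correlated private information, each equilibrium action depends on an infinite hierarchy of beliefs. We study how many belief samples and gradient evaluations are needed to compute such an action, uniformly over all information structures. Consider any two-player quadratic game with fixed Hessians whose equilibrium is always unique. Up to logarithmic factors, root mean squared error $\epsilon$ costs exactly $\epsilon^{-\max\{2,\pi/\vartheta\}}$ queries, where $\vartheta$ is the smallest angle that $[-1,1]$ subtends at an eigenvalue of the best-response matrix. Over all two-player strongly monotone quadratic games with condition number $\kappa$, including those with random Hessians, the exponent is exactly $\max\{2,\pi/(2\arcsin(1/\kappa))\}$. The Monte Carlo rate therefore breaks down beyond $\kappa=\sqrt2$. For strongly monotone games with $N$ players, general convex costs and constraints, the cost remains polynomial in $1/\epsilon$, with optimal exponent $\Theta(\kappa\log N)$ for $\kappa\ge2$.

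## 1 Introduction

Bayesian games describe a learner and an adversary who are unsure of each other's objectives. In the regression games of Großhans et al. (2013), a learner fits a linear model while a data generator with private costs perturbs the data. Building on Ui (2016), Guo, Jordan and Lin (2021) wrote the equilibrium conditions of these games as an infinite-dimensional variational inequality (VI). They obtained existence and uniqueness from monotonicity, and they asked for efficient algorithms.

Their two algorithms leave much of this question open. The first allows any prior, but it updates entire functions, takes exact expectations and has no rate. The second has a rate but needs a finitely supported prior. In both, only the adversary is privately informed.

A learner usually has private signals too. If these are correlated with the adversary's, the learner must predict the adversary's prediction of the learner, and so on without end. Tabulating a strategy is exponentially expensive in the dimension of the signals. Plain nested sampling multiplies the cost at every level of the hierarchy, which makes it superpolynomial in the inverse accuracy. This raises two questions: *Can the VI be solved at a cost that is polynomial in $1/\epsilon$ and independent of the type spaces? If so, what is the degree of the polynomial?*

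**Contributions.** We answer the first question for all strongly monotone games with Lipschitz gradients, and the second exactly for two-player quadratic games.

1. For each quadratic game with fixed Hessians, we express the optimal exponent through the eigenvalues of the best-response matrix (Theorem 2.2). The lower bound holds for a simple prior that is known to the algorithm. The exponent is stable under small nonquadratic perturbations (Proposition 3.4).
2. For strongly monotone quadratic games with state-dependent Hessians, we find the optimal exponent as a function of the condition number (Theorem 4.1).
3. For general strongly monotone games, we give a polynomial bound whose exponent is optimal up to a universal constant when $\kappa\ge2$ (Theorem 5.1).

**Organization.** Section 2 sets up the model and states the main theorem. Sections 3, 4 and 5 each present an algorithm and a corresponding lower bound. Section 6 lists what remains open. The proofs are in the appendix.

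**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|g\|_q^2=\mathbb E_q\|g(\omega)\|^2$, and $\mathrm i=\sqrt{-1}$. Logarithms are natural, and $\tilde O$ hides powers of $\log(1/\epsilon)$. Positive constants $c,C$ may depend on the parameters that define a class of games, but never on the prior or the type spaces.

### 1.1 Related Work

**Bayesian games.** The Hilbert space view goes back to Radner (1962). Guo, Xu and Zhang (2017) and Tao and Xu (2024) study approximation schemes for continuous types. Samet (1998) represented iterated expectations by a Markov chain. Expanding an equilibrium in these expectations is standard when best responses contract (Morris and Shin, 2002). Guesnerie (1992) studied the failure of iterated reasoning beyond that regime. Theorem 2.2 quantifies the computational cost of this failure.

**Dimension-free computation.** Computing one action by recursive sampling originates in planning (Kearns et al., 2002). Zhang and Jaillet (2025) apply this idea to multistage convex and saddle-point programs, with a horizon-free cost per stage of $e^{O(1/\epsilon^2)}$. Multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (E et al., 2019) give polynomial bounds for contractive Bellman equations (Beck et al., 2023). Andoni et al. (2019) and Montanaro and Shao (2024) prove exponential lower bounds for computing one entry of a linear solve or matrix function. We know of no earlier sharp exponent for Bayesian equilibria.

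**Analytic continuation.** Random-walk linear solvers are classical (Forsythe and Leibler, 1950), as is their extension by analytic continuation (Sabelfeld, 1991). Section 4 uses the extrapolation formula of Carleman (1926). The closest precedent for our method is population recovery, where a tradeoff between approximation error and coefficient size is solved by complex analysis (Moitra and Saks, 2013; Polyanskiy et al., 2017). Our hard instance is a finite analogue of the Wiener–Pitt (1938) phenomenon, in which a convolution is invertible on $L^2$ but not by a finite measure.

## 2 Bayesian Games with Two-Sided Information

### 2.1 Basic setup

A state $\omega$ is drawn from a prior $q$ on a standard Borel space. Player $i\in\{1,\dots,N\}$ observes a type $\tau_i(\omega)$ and chooses $x_i$ in a known closed convex set $\mathcal X_i\subseteq\mathbb R^{d_i}$ containing $0$. Its cost $J_i(x,\omega)$ is convex and continuously differentiable in $x_i$. The map $F(x,\omega)=(\nabla_{x_i}J_i(x,\omega))_i$ is measurable, and we fix the scale by assuming $\|F(0,\cdot)\|_q\le1$. We take $N=2$ except in Section 5.

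Let $\mathcal H$ be the Hilbert space of square-integrable profiles $\sigma=(\sigma_i(\tau_i))_i$, and let $\Sigma\subseteq\mathcal H$ be the feasible ones. Put $E_i=\mathbb E_q[\,\cdot\mid\tau_i]$, $\Pi g=(E_ig_i)_i$ and $T\sigma=\Pi F(\sigma,\cdot)$. A Bayesian equilibrium is a solution $\sigma_\star\in\Sigma$ of
$$\langle T\sigma_\star,\sigma-\sigma_\star\rangle\ge0\qquad\text{for all }\sigma\in\Sigma \tag{1}$$
(Ui, 2016; Guo, Jordan and Lin, 2021). It exists and is unique when $T$ is Lipschitz and strongly monotone.

**Definition 2.1.** Each of the following classes ranges over all priors and all type maps.

- $\mathcal G(M)$ consists of the unconstrained two-player games with $F(x,\omega)=Mx-b(\omega)$. Here $M$ is a fixed matrix whose diagonal blocks $M_{11},M_{22}$ are symmetric and positive definite.
- $\mathcal G_{\kappa,N}$ consists of the $N$-player games in which $T$ is $1$-strongly monotone on $\Sigma$ and each $F(\cdot,\omega)$ is $\kappa$-Lipschitz.
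- $\mathcal G_\kappa^{\rm quad}$ consists of the unconstrained games in $\mathcal G_{\kappa,2}$ with $F(x,\omega)=M(\omega)x-b(\omega)$.

The action dimensions in the last two classes are arbitrary.

### 2.2 Query model

An algorithm receives a player $i$ and a type $\tau$, and returns an action $\hat\sigma_i(\tau)$. It may be randomized and adaptive, and it can make two kinds of query.

- A *belief query* $(j,\tau',u)$ returns a state in which player $j$ has type $\tau'$. The answer is a measurable function of the query, with law $q(\cdot\mid\tau_j=\tau')$ when the seed $u$ is uniform on $[0,1]$.
- A *gradient query* $(x,\omega)$ returns $F(x,\omega)$.

**Definition 2.2.** The complexity $\mathsf Q(\mathcal G,\epsilon)$ is the least query budget with which one algorithm achieves $\mathbb E\|\hat\sigma-\sigma_\star\|_q^2\le\epsilon^2$ on every game in $\mathcal G$. The *exponent* of the class is
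$$\mathsf e(\mathcal G)=\limsup_{\epsilon\to0}\frac{\log\mathsf Q(\mathcal G,\epsilon)}{\log(1/\epsilon)}.$$

This is the error measure of Guo, Jordan and Lin, taken in expectation and with $\epsilon^2$ in place of their $\epsilon$. Estimating a single mean has exponent $2$.

### 2.3 The exact exponent

Fix $M$. Let $d=d_1+d_2$, $D=\operatorname{diag}(M_{11},M_{22})$ and $a=D^{-1}b$. The *best-response matrix* is
$$\Gamma=I-D^{-1}M=\begin{pmatrix}0&\Gamma_{12}\\ \Gamma_{21}&0\end{pmatrix}.$$
Call $M$ *regular* if $\Gamma$ has no real eigenvalue of modulus at least $1$.

Let $\mathcal K$ be the space of pairs $(g_1(\tau_1),g_2(\tau_2))$ of square-integrable $\mathbb R^d$-valued functions. We embed $\mathcal H$ in $\mathcal K$ by $\sigma\mapsto((\sigma_1,0),(0,\sigma_2))$. The *belief operator* $A(g_1,g_2)=(E_1g_2,E_2g_1)$ is a self-adjoint contraction on $\mathcal K$, and it commutes with constant matrices. The spectral theorem defines $g(A)$ for each continuous $g:[-1,1]\to\mathbb R^{d\times d}$ and gives
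$$\|g(A)\|\le\max_{\lambda\in[-1,1]}\|g(\lambda)\|. \tag{2}$$

**Lemma 2.1.** *Every game in $\mathcal G(M)$ has a unique equilibrium if and only if $M$ is regular. In that case $\sigma_\star=f(A)\Pi a$, where $f(\lambda)=(I-\lambda\Gamma)^{-1}$.*

For $\gamma\in\mathbb C\setminus\{\pm1\}$, the angle subtended by $[-1,1]$ at $\gamma$ is
$$\vartheta(\gamma)=\Big|\arg\frac{\gamma+1}{\gamma-1}\Big|\in[0,\pi].$$

**Theorem 2.2 (Main theorem).** *Let $M$ be regular, and put*
$$p(M)=\max\Big\{2,\ \max_{\gamma\in\operatorname{spec}\Gamma}\frac{\pi}{\vartheta(\gamma)}\Big\}.$$
*For all sufficiently small $\epsilon$,*
$$c\,\epsilon^{-p(M)}\le\mathsf Q(\mathcal G(M),\epsilon)\le C\,\epsilon^{-p(M)}\log^C(1/\epsilon).$$

The two bounds are Theorems 3.2 and 3.3 below. By Thales' theorem, $\vartheta(\gamma)\ge\pi/2$ exactly when $|\gamma|\le1$. The exponent is therefore $2$ if and only if $\Gamma$ has spectral radius at most $1$. This covers every common-interest game with $M\succ0$, however badly conditioned. Beyond the threshold, iterated best responses can diverge, but the cost stays polynomial even if the game is not monotone.

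### 2.4 Two special settings

**Case I: One-sided information.** Suppose that $E_1$ and $E_2$ commute, as they do when the learner has no signal or the types are independent. Then $A^2$ is a projection, so $A$ has spectrum in $\{-1,0,1\}$. We may replace $f$ by its quadratic interpolant at these points, and sampling as in Algorithm 1 costs $O(\epsilon^{-2})$ for every regular $M$. Larger exponents thus require correlated information on both sides.

**Case II: Regression games with linear losses.** Take labels $y_j\in\{\pm1\}$, positive weight vectors $\mathbf c_l,\mathbf c_d$ and a ridge parameter $\rho>0$. The learner chooses $w$, and the generator chooses a matrix $\bar X$ with rows $\bar x_j$. Their costs are
$$J_1=\rho\|w\|^2-\sum_jc_{l,j}y_j\bar x_j^\top w,\qquad J_2=\|\bar X-X(\omega)\|_F^2+\sum_jc_{d,j}y_j\bar x_j^\top w .$$
The clean data $X(\omega)$ are private to the generator, and both players receive signals. Here $\Gamma_{12}\Gamma_{21}=-\beta^2I$ with $\beta^2=\langle\mathbf c_l,\mathbf c_d\rangle/(4\rho)$, so the exponent is
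$$\max\Big\{2,\ \frac{\pi}{2\arctan(1/\beta)}\Big\}.$$
It equals $2$ for $\beta\le1$, $3$ at $\beta=\sqrt3$, and $4$ at $\beta=1+\sqrt2$. The hard instances in Theorem 3.3 vary only the second player's linear term, so they have this form.

Squared and logistic losses are not jointly quadratic in $(w,\bar X)$. Section 5 covers them on domains where the game is strongly monotone and Lipschitz.

## 3 Reweighted Belief Chains

Formally, $\sigma_\star=\sum_k\Gamma^kA^k\Pi a$. Each power of $A$ can be sampled with bounded variance by passing back and forth between the players' beliefs, but the weights $\Gamma^k$ may grow exponentially. We replace them by the coefficients of a polynomial that approximates $f$. The bias is then measured on $[-1,1]$, while the noise is governed by the size of the polynomial on the unit disc. The next lemma balances the two.

**Lemma 3.1.** *Let $M$ be regular and $\phi=\pi/(2p(M))$. For every large integer $K$ there is a polynomial $P(\lambda)=\sum_{k<K^2}P_k\lambda^k$ with real matrix coefficients such that*
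$$\max_{[-1,1]}\|f-P\|\le CK^{d+2}e^{-K\phi},\qquad \sum_k\|P_k\|\le CK^{d+2}e^{K(\pi/4-\phi)}.$$

**Algorithm 1 (Reweighted belief chains).** The input is $(i,\tau)$ and an integer $K$.

1. Draw $\omega_0$ from the belief of player $i$ at $\tau$.
2. For $1\le k<K^2$, switch to the other player and draw $\omega_k$ from that player's belief at its type in $\omega_{k-1}$.
3. Form block $i$ of $\sum_kP_k\,a(\omega_k)$.
4. Return the average of $\lceil e^{\pi K/2}\rceil$ independent repetitions.

**Theorem 3.2.** *For regular $M$ and a suitable $K$, Algorithm 1 has accuracy $\epsilon$ on $\mathcal G(M)$ and uses $\tilde O(\epsilon^{-p(M)})$ queries.*

For the lower bound we use the *hypercube prior*. The state is a uniformly random edge of $\{0,1\}^n$. Player 1 observes its endpoint of odd weight, and player 2 observes its endpoint of even weight. The two signals thus differ in one unknown bit.

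**Theorem 3.3.** *For regular $M$, every algorithm with accuracy $\epsilon$ on $\mathcal G(M)$ needs $\Omega(\epsilon^{-p(M)})$ gradient queries, even if it knows the prior. If $p(M)>2$, this holds for the hypercube prior with $n=O(\epsilon^{-2})$ and $b=(0,b_2(\tau_2))$.*

The algorithm in Theorem 3.3 may query any states it likes. So neither adaptivity nor knowledge of the prior improves on the exponent of the nonadaptive Algorithm 1.

The exponent does not depend delicately on the costs being quadratic. Let $\mathcal G_\eta(M)$ consist of the unconstrained games with $F(x,\omega)=Mx-b(x,\omega)$, where each $b(\cdot,\omega)$ is $\eta$-Lipschitz.

**Proposition 3.4.** *For regular $M$, $\lim_{\eta\downarrow0}\mathsf e(\mathcal G_\eta(M))=p(M)$.*

## 4 Complex Regularization with Contour Extrapolation

When $M$ depends on the state, it no longer commutes with the belief operator, and Lemma 2.1 does not apply. We vary the regularization instead. For a game in $\mathcal G_\kappa^{\rm quad}$, put
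$$B(\omega)=M(\omega)-I,\qquad \beta=\max\{1,\sqrt{\kappa^2-1}\},\qquad \sigma(z)=(z+\Pi B)^{-1}\Pi b\quad(\operatorname{Re}z>0).$$
The equilibrium is $\sigma(1)$. For $|z|>\beta$, a random walk estimates $\sigma(z)$ cheaply. We sample $z$ on a semicircle in that region and extrapolate to $z=1$.

**Algorithm 2 (Contour extrapolation).** The input is $(i,\tau)$ and an integer $K\ge2$. Set
$$r=\beta\Big(1+\frac1K\Big),\qquad s=\frac1{1+\sqrt{K^2+1}},\qquad w(z)=\exp\Big(K\arctan\frac{z-1/K}{r}\Big).$$

1. Draw $\chi$ uniformly from $(-\pi/2,\pi/2)$. Set $z=1/K+re^{\mathrm i\chi}$ and $\zeta=\beta Kz/|z|$.
2. Compute $Y=Y_{6K^3}(i,\tau)$ recursively, starting from $Y_0=0$. To evaluate $Y_{k+1}(i,\tau)$, draw a fresh $\omega$ from the belief of $i$ at $\tau$, let $j$ be the other player, and return $(b_i(\omega)+Z)/(z+\zeta)$, where
$$Z=\begin{cases}(\zeta-B_{ii}(\omega))\,Y_k(i,\tau)/(1-s)&\text{with probability }1-s,\\ -B_{ij}(\omega)\,Y_k(j,\tau_j(\omega))/s&\text{with probability }s.\end{cases}$$
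3. Form the real part of $\dfrac{w(z)}{w(1)}\cdot\dfrac{z-1/K}{2(z-1)}\,Y$.
4. Return the average of $\lceil e^{\pi K/2}\rceil$ independent repetitions.

**Theorem 4.1.** *For $\kappa\ge1$, let*
$$p_\kappa=\max\Big\{2,\ \frac{\pi}{2\arcsin(1/\kappa)}\Big\}.$$
*For a suitable $K$, Algorithm 2 has accuracy $\epsilon$ on $\mathcal G_\kappa^{\rm quad}$ and uses $\tilde O(\epsilon^{-p_\kappa})$ queries. Every algorithm needs $\Omega(\epsilon^{-p_\kappa})$ queries. The constants depend only on $\kappa$.*

The exponent is $2$ for $\kappa\le\sqrt2$, increases strictly afterwards, and is asymptotic to $\pi\kappa/2$. In particular, no bound polynomial in both $\kappa$ and $1/\epsilon$ is possible. This contrasts with the model of exact expectations, where $O(\kappa\log(1/\epsilon))$ evaluations of $T$ suffice.

## 5 Multilevel Forward-Reflected Gradient

General costs and constraints do not permit analytic continuation. For them we combine the forward-reflected step of Malitsky and Tam (2020), with the extrapolation weight of Kotsalis et al. (2022), and a multilevel gradient estimate. Older increments are cheaper to evaluate, so they receive more samples. The resulting variance is proportional to the recent movement of the iterates, which the forward-reflected analysis can absorb.

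**Algorithm 3 (Multilevel forward-reflected gradient).** Set $\eta=1/(10\kappa)$, $\alpha=1/(1+2\eta)$ and $\sigma^0=0$. Write $\Delta^0=F(0,\cdot)$ and $\Delta^s=F(\sigma^s,\cdot)-F(\sigma^{s-1},\cdot)$ for $s\ge1$. Define $\sigma^{t+1}_i(\tau)$ as follows.

1. For $0\le s\le t$, let $\hat\Delta^{t,s}_i(\tau)$ be the average of $\Delta_i^s$ over $2^{t-s}$ states drawn from the belief of $i$ at $\tau$. The seeds are independent across $t$, $s$ and the sample index, and all types share them.
2. Set $g_i^t(\tau)=\sum_{s\le t}\hat\Delta_i^{t,s}(\tau)+\alpha\hat\Delta_i^{t,t}(\tau)$.
3. Let $\sigma_i^{t+1}(\tau)$ be the projection of $\sigma_i^t(\tau)-\eta g_i^t(\tau)$ onto $\mathcal X_i$.

These functions are evaluated recursively, and only at the types that are needed.

**Theorem 5.1.** *Let $N\ge2$ and $\kappa\ge1$. On $\mathcal G_{\kappa,N}$, Algorithm 3 evaluates $\sigma_i^t(\tau)$ with at most $3(N+2)^t$ queries, and*
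$$\mathbb E\|\sigma^t-\sigma_\star\|_q^2\le2\Big(1+\frac1{5\kappa}\Big)^{-t}.$$
*Moreover,*
$$\max\big\{p_\kappa,\ \sqrt{\kappa^2-1}\,\log(N/4)\big\}\le\mathsf e(\mathcal G_{\kappa,N})\le11\kappa\log(N+2).$$

Since $p_\kappa\ge\kappa$, the two-player exponent lies between $\kappa$ and $16\kappa$. For $\kappa\ge2$, the $N$-player exponent is $\Theta(\kappa\log N)$ with universal constants. The theorem needs no continuity in the types and no density for the prior.

## 6 Conclusions

The infinite-dimensional VI of a strongly monotone Bayesian game can be solved at a polynomial query cost that does not depend on the information structure. For two-player quadratic games we found the degree of that polynomial exactly, both game by game and in terms of the condition number. For general costs, and for three or more players, we determined it only up to a constant factor. The exact exponents in those cases remain open, as does the logarithmic gap in Theorem 2.2.

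## A Postponed Proofs in Section 2

**Proof of Lemma 2.1.** Without constraints, (1) says that $T\sigma=0$. This is equivalent to
$$\sigma_1=\Gamma_{12}E_1\sigma_2+E_1a_1,\qquad\sigma_2=\Gamma_{21}E_2\sigma_1+E_2a_2, \tag{3}$$
that is, to $(I-\Gamma A)\sigma=\Pi a$. If $M$ is regular, then $f$ is continuous on $[-1,1]$ and $f(A)$ is the inverse of $I-\Gamma A$ on $\mathcal K$. Since $\Gamma$ is block off-diagonal, $\Gamma A$ preserves both $\mathcal H$ and $\mathcal H^\perp$. Hence $f(A)$ does too, and $f(A)\Pi a$ is the unique solution in $\mathcal H$.

Conversely, let $\Gamma v=\gamma v$ with $\gamma$ real, $|\gamma|\ge1$ and $v=(v_1,v_2)\ne0$ real. Let the types be uniform signs with correlation $1/\gamma$, and let $b=0$. Every multiple of $(\tau_1v_1,\tau_2v_2)$ then solves (3). ∎

## B Postponed Proofs in Section 3

The map $\lambda=\tanh u$ sends the strip $|\operatorname{Im}u|<\pi/4$ conformally onto the unit disc. It sends the real line onto $(-1,1)$ and the two boundary lines into the unit circle. Also $2\operatorname{Im}u=\arg\frac{1+\lambda}{1-\lambda}$. In the closed strip, therefore,
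$$\gamma\tanh u=1\quad\Longrightarrow\quad|\operatorname{Im}u|=\vartheta(\gamma)/2. \tag{4}$$

**Proof of Lemma 3.1.** Note that $0<\phi\le\pi/4$. Let $\gamma$ be an eigenvalue of $\Gamma$. On the strip $|\operatorname{Im}u|\le\phi$, the function $1-\gamma\tanh u$ tends uniformly to the nonzero limits $1\mp\gamma$ as $\operatorname{Re}u\to\pm\infty$. Any zero is simple and, by (4), lies on the boundary. Hence $|1-\gamma\tanh u|\ge c(\phi-|\operatorname{Im}u|)$ on this strip.

Put $\rho=1+1/K$ and $\phi'=\phi-C_0/K$. For a large constant $C_0$ and all large $K$, we get $|1-\gamma\rho\tanh u|\ge1/K$ whenever $|\operatorname{Im}u|\le\phi'$. By Cramer's rule, $g(u)=f(\rho\tanh u)$ is holomorphic there, with $\|g\|\le CK^d$.

For $s\ge0$, define the entire function
$$G_s(u)=\frac1\pi\int_{\mathbb R}\cos(s(u-v))\,e^{-(u-v)^2}g(v)\,dv .$$
Split the cosine into two exponentials. Shift the contour for $e^{\mathrm is(u-v)}$ to $\operatorname{Im}v=-\phi'$, and the other contour to $\operatorname{Im}v=\phi'$. This gives
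$$\|G_s(u)\|\le CK^de^{s(|\operatorname{Im}u|-\phi')}\qquad\text{for }|\operatorname{Im}u|\le\pi/4 .$$
For real $u$, Fourier inversion of $v\mapsto e^{-(u-v)^2}g(v)$ at $v=u$ gives $g(u)=\int_0^\infty G_s(u)\,ds$. The truncation $g_K=\int_0^KG_s\,ds$ therefore satisfies
$$\sup_{\mathbb R}\|g-g_K\|\le CK^de^{-K\phi},\qquad\sup_{|\operatorname{Im}u|\le\pi/4}\|g_K\|\le H:=CK^{d+1}e^{K(\pi/4-\phi)} .$$

The function $h(\lambda)=g_K(\operatorname{artanh}(\lambda/\rho))$ is holomorphic and bounded by $H$ on $|\lambda|<\rho$. On $[-1,1]$ it is real and within $CK^de^{-K\phi}$ of $f$. Its Taylor coefficients $P_k$ satisfy $\|P_k\|\le H\rho^{-k}$ by Cauchy's estimate. Thus
$$\sum_k\|P_k\|\le(K+1)H,\qquad\sum_{k\ge K^2}\|P_k\|\le(K+1)He^{1/2-K}.$$
Since $\pi/4<1$, truncating the Taylor series at degree $K^2-1$ proves the lemma. ∎

**Proof of Theorem 3.2.** Let $\tilde a=(E_1a,E_2a)\in\mathcal K$. Its orthogonal projection onto $\mathcal H$ is $\Pi a$. For a chain started at $(i,\tau)$, the mean of $a(\omega_k)$ is the $i$-th component of $A^k\tilde a$, evaluated at $\tau$. The mean output is therefore the projection of $P(A)\tilde a$ onto $\mathcal H$. By the proof of Lemma 2.1, the projection of $f(A)\tilde a$ is $\sigma_\star$. So (2) and Lemma 3.1 bound the bias by $CK^{d+2}e^{-K\phi}\|b\|_q$.

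If $\tau$ has its prior law, then every $\omega_k$ has law $q$. For each player, one repetition thus has root mean square at most $\sum_k\|P_k\|\,\|a\|_q$. Averaging multiplies the standard deviation by at most $e^{-\pi K/4}$. Altogether,
$$\big(\mathbb E\|\hat\sigma-\sigma_\star\|_q^2\big)^{1/2}\le CK^{d+2}e^{-K\phi}\|b\|_q . \tag{5}$$
The algorithm makes $2K^2\lceil e^{\pi K/2}\rceil$ queries. Take $K=\lceil\phi^{-1}(\log(1/\epsilon)+C\log\log(1/\epsilon))\rceil$ and use $\pi/(2\phi)=p(M)$. ∎

The lower bound rests on a measure whose moments are all small, but whose integral against the resolvent is much larger.

**Lemma B.1.** *Let $\gamma$ be nonreal with $|\gamma|>1$. Put $\phi=\vartheta(\gamma)/2$ and $\psi(\lambda)=\gamma\lambda/(1-\gamma^2\lambda^2)$. For all large $K$ there is a real signed measure $\nu$ on $[-1,1]$, with total variation at most $1$ and moments $\nu_k=\int\lambda^k\,d\nu$, such that*
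$$\sup_{k\ge0}|\nu_k|\le2e^{-\pi K/4},\qquad\Big|\int\psi\,d\nu\Big|\ge c\,e^{-K\phi}.$$

*Proof.* Let $\tilde\nu$ be the image under $\tanh$ of the complex measure $\frac12e^{\mathrm iKu-u^2}du$ on $\mathbb R$. Its total variation is $\sqrt\pi/2<1$. Shifting the contour to $\operatorname{Im}u=\pi/4$, where $|\tanh u|=1$, bounds every moment by
$$\tfrac{\sqrt\pi}2e^{\pi^2/16}e^{-\pi K/4}\le2e^{-\pi K/4}.$$

Make the same shift in $\int\psi\,d\tilde\nu$. Exactly one of the simple poles $\pm1/\gamma$ of $\psi$ lies in the upper half-disc. By (4), it corresponds to a point with $\operatorname{Im}u=\phi<\pi/4$. Its residue contributes a term of modulus $c'e^{-K\phi}$, where $c'>0$ does not depend on $K$. The shifted integral is $O(e^{-\pi K/4})$, because $\psi$ is bounded on the unit circle. Hence one of $\operatorname{Re}\tilde\nu$ and $\operatorname{Im}\tilde\nu$ has the required properties. ∎

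**Proof of Theorem 3.3.** Suppose first that $p(M)=2$. Take a uniform prior on a large finite set, no signals, and $b=\xi(\omega)e$ for a unit vector $e$. Then $\sigma_\star=(\mathbb E_q\xi)M^{-1}e$. Let the values of $\xi$ be independent signs with common mean $C\epsilon$ or $-C\epsilon$. An accurate algorithm distinguishes these two cases, which takes $\Omega(\epsilon^{-2})$ queries.

Now let $p(M)>2$. An eigenvalue $\gamma$ attaining $p(M)$ is nonreal and has $|\gamma|>1$. Take $\phi,\psi,\nu$ from Lemma B.1, and put $\delta=|\int\psi\,d\nu|$. We show that every algorithm with at most $Q=e^{\pi K/2}/4$ gradient queries has error at least $c\delta$ on some game.

*Step 1: the games.* Choose $\zeta$ with $|\zeta|=1$ and $\zeta\int\psi\,d\nu=\delta$. Let $\Gamma v=\gamma v$ with $v\ne0$. Since $\gamma\ne0$, we have $v_1\ne0$. Rescale $v$ so that a fixed nonzero coordinate of $v_1$ equals $\zeta$.

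For $\xi:\{0,1\}^n\to\mathbb R$, use the hypercube prior with
$$a=c_0\,(0,\ \xi(\tau_2)\operatorname{Re}v_2).$$
Choose $c_0>0$, depending only on $M$, so that $\|b\|_q^2\le\mathbb E_q[\xi(\tau_2)^2]/8$. A gradient query reveals at most one value of $\xi$, and a belief query reveals none.

Let $W$ be the operator that averages a function over the $n$ neighbors of a vertex. Then (3) is solved by
$$\sigma_1=c_0\operatorname{Re}\big[(\psi(W)\xi)\,v_1\big],\qquad\sigma_2=c_0\operatorname{Re}\big[((I-\gamma^2W^2)^{-1}\xi)\,v_2\big].$$
Fix a type $o$ of player 1. The chosen coordinate of $\sigma_1(o)$ equals $c_0\,\ell^\top\xi$, where $\ell=\tilde\psi(W)\mathbf 1_o$ and $\tilde\psi=\operatorname{Re}(\zeta\psi)$. The function $\tilde\psi$ is $C$-Lipschitz on $[-1,1]$, with $\tilde\psi(0)=0$ and $\int\tilde\psi\,d\nu=\delta$.

*Step 2: a small function with a large effect.* Let $\operatorname{dist}$ be Hamming distance and put $\varphi(y)=\nu_{\operatorname{dist}(o,y)}$. The Walsh characters satisfy $W\chi_S=(1-2|S|/n)\chi_S$. With the convention $0^0=1$,
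$$\lambda^{\operatorname{dist}(o,y)}=\mathbb E_S[\chi_S(o)\chi_S(y)],$$
where $S$ contains each coordinate independently with probability $(1-\lambda)/2$. The variable $1-2|S|/n$ has mean $\lambda$ and variance at most $1/n$. Hence, uniformly in $\lambda\in[-1,1]$,
$$\sum_y\ell(y)\lambda^{\operatorname{dist}(o,y)}=\mathbb E_S\,\tilde\psi(1-2|S|/n)=\tilde\psi(\lambda)+O(n^{-1/2}).$$
The same identity for $\tilde\psi^2$ at $\lambda=0$ gives $\|\ell\|^2=\mathbb E_S\,\tilde\psi(1-2|S|/n)^2=O(1/n)$. Integrating against $\nu$ and taking $n=\lceil C\delta^{-2}\rceil$, we obtain
$$\ell^\top\varphi-\|\ell\|\ge\delta/2. \tag{6}$$

*Step 3: a random game.* The matrix $R_\lambda(y,y')=\lambda^{\operatorname{dist}(y,y')}$ is a tensor power of $\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$. It is therefore positive semidefinite with unit diagonal. Let $\xi$ be centered Gaussian with covariance $I+\int R_\lambda\,d|\nu|$.

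For any vector $m$, Cauchy–Schwarz gives $(m^\top R_\lambda\mathbf 1_o)^2\le m^\top R_\lambda m$. Since $\varphi=\int R_\lambda\mathbf 1_o\,d\nu$ and $|\nu|$ has mass at most $1$, a second application gives
$$\operatorname{Var}(m^\top\xi)\ge\|m\|^2+(m^\top\varphi)^2. \tag{7}$$

*Step 4: the remaining uncertainty.* Fix the algorithm's randomness, and run it at type $o$ with budget $Q$. For each vertex set $U$, the event that exactly $U$ is queried is determined by $\xi|_U$. Conditioning on the transcript is thus the same as conditioning on $\xi|_U$ with $U$ fixed. This is the usual argument that adaptivity does not help under a Gaussian measure (Traub et al., 1988).

Given the transcript, $\ell^\top\xi$ is therefore Gaussian with variance $\operatorname{Var}((\ell-m)^\top\xi)$, for some $m$ supported on $U$. Lemma B.1 gives
$$|m^\top\varphi|\le\sqrt Q\cdot2e^{-\pi K/4}\|m\|=\|m\|\le\|\ell-m\|+\|\ell\|.$$
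With (6), this yields $|(\ell-m)^\top\varphi|+\|\ell-m\|\ge\delta/2$. By (7), the conditional variance is at least $\delta^2/8$. A Gaussian lies at least half a standard deviation from any given number with probability above $1/2$. So the error at $o$ is at least $c_0\delta/6$ with probability at least $1/2$.

Finally, $\mathbb E\,\xi(y)^2\le2$ for every $y$. By Markov's inequality, the game satisfies $\|b\|_q\le1$ with probability at least $3/4$. Both events hold with probability at least $1/4$. Averaging over $o$ and $\xi$, we find a game in $\mathcal G(M)$ with root mean squared error at least $c_0\delta/12\ge c\,e^{-K\phi}$.

Take the largest integer $K$ with $c\,e^{-K\phi}>\epsilon$. Then $Q=\Omega(\epsilon^{-\pi/(2\phi)})=\Omega(\epsilon^{-p(M)})$ and $n=O(\epsilon^{-2})$. ∎

**Proof of Proposition 3.4.** The lower bound follows from $\mathcal G(M)\subseteq\mathcal G_\eta(M)$. For the upper bound, fix $p>p(M)$, and let $\mathcal S:b\mapsto\sigma_\star$ be the bounded linear map of Lemma 2.1. By (5), for each $\delta\in(0,1]$, Algorithm 1 provides a random operator $\hat{\mathcal S}_\delta$ with
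$$\mathbb E\|\hat{\mathcal S}_\delta b-\mathcal Sb\|_q^2\le\delta^2\|b\|_q^2 .$$
It uses at most $C\delta^{-p}$ belief queries and evaluations of $b$.

Fix a large $\Lambda$, and suppose that $\eta(\|\mathcal S\|+2+\Lambda)\le1/\Lambda$. The map $\sigma\mapsto\mathcal Sb(\sigma,\cdot)$ is then a contraction. Its fixed point is the unique equilibrium, and $\|\sigma_\star\|_q\le2\|\mathcal S\|$.

Set $\sigma^0=0$, $\Delta^0=b(0,\cdot)$ and $\Delta^s=b(\sigma^s,\cdot)-b(\sigma^{s-1},\cdot)$. Using fresh seeds at each step, shared by all types, define
$$\sigma^{t+1}=\sum_{s\le t}\hat{\mathcal S}_{\Lambda^{s-t}}\Delta^s .$$
The root mean squared errors $\varepsilon_t$ satisfy
$$\varepsilon_{t+1}\le\eta\|\mathcal S\|\varepsilon_t+\Lambda^{-t}+\eta\sum_{s=1}^t\Lambda^{s-t}(\varepsilon_s+\varepsilon_{s-1}).$$
By induction, $\varepsilon_t\le\max\{\Lambda,2\|\mathcal S\|\}\,(2/\Lambda)^t$.

Let $Q_t$ be the cost of evaluating $\sigma^0,\dots,\sigma^t$ at one type. Then
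$$Q_{t+1}\le Q_t+C\sum_{s\le t}\Lambda^{p(t-s)}(2Q_s+3).$$
If $2\Lambda^p\ge1+4C$, induction gives $2Q_t+3\le3(2\Lambda^p)^t$. The exponent is therefore at most $\log(2\Lambda^p)/\log(\Lambda/2)$. Let $\Lambda\to\infty$ and then $p\downarrow p(M)$. ∎

## C Postponed Proofs in Section 4

We work in the complexification of $\mathcal H$. Strong monotonicity gives $\operatorname{Re}\langle M\sigma,\sigma\rangle\ge\|\sigma\|_q^2$. Expanding $\|M\sigma-\sigma\|_q^2$, we obtain
$$\operatorname{Re}\langle B\sigma,\sigma\rangle\ge0,\qquad\|B\sigma\|_q^2\le(\kappa^2-1)\|\sigma\|_q^2\le\beta^2\|\sigma\|_q^2. \tag{8}$$
By the Lax–Milgram theorem, $\sigma(z)$ is well defined and holomorphic on $\operatorname{Re}z>0$, with $\|\sigma(z)\|_q\le1/\operatorname{Re}z$.

**Lemma C.1.** *Fix a point $z$ from step 1 of Algorithm 2. The profile $Y=Y_{6K^3}$ satisfies $\mathbb E\|Y\|_q^2\le4K^2$ and $\|\mathbb EY-\sigma(z)\|_q\le Ke^{-K}$.*

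*Proof.* Apply (8) to a profile whose only nonzero block is $y=y(\tau_i)$. This gives $\|B_{ii}y\|_q\le\beta\|y\|_q$ and $\|B_{ji}y\|_q\le\beta\|y\|_q$. The block $M_{ii}(\omega)$ is a Hessian, so it is symmetric. Hence $\langle B_{ii}y,y\rangle$ is real, and it is nonnegative by (8). Since $\operatorname{Re}\zeta\ge0$,
$$\|(\zeta-B_{ii})y\|_q^2\le(|\zeta|^2+\beta^2)\|y\|_q^2=\beta^2(K^2+1)\|y\|_q^2 .$$

The randomness that defines $Y_k$ is independent of the new state $\omega$, which has law $q$ when $\tau$ has its prior law. Summing over both players gives
$$\mathbb E\|Z\|_q^2\le\Big(\frac{\beta^2(K^2+1)}{1-s}+\frac{\beta^2}s\Big)\mathbb E\|Y_k\|_q^2=L^2\,\mathbb E\|Y_k\|_q^2,\qquad L=\beta\big(1+\sqrt{K^2+1}\big).$$
Now $L\le\beta(K+1+\frac1{2K})$, whereas $|z+\zeta|=|z|+\beta K\ge\beta(K+1+\frac1K)$. By induction,
$$(\mathbb E\|Y_k\|_q^2)^{1/2}\le\frac1{|z+\zeta|-L}\le2K .$$

The means follow the iteration $y\mapsto(z+\zeta)^{-1}\Pi(b+(\zeta-B)y)$, whose fixed point is $\sigma(z)$. Bounding the diagonal and off-diagonal parts as above shows that its Lipschitz constant is at most $L/|z+\zeta|\le1-1/(6K^2)$. Since $\|\sigma(z)\|_q\le K$, the second claim follows. ∎

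**Proof of Theorem 4.1.** Put $\phi=\arctan(1/\beta)$, so that $\pi/(2\phi)=p_\kappa$. Consider the half-disc
$$U=\{z:\operatorname{Re}z>1/K,\ |z-1/K|<r\}.$$
It contains $1$ at distance at least $1/K$ from its boundary. The function $w$ is bounded on $U$ and extends holomorphically across the boundary, except at the two corners.

The real part of $\arctan$ vanishes on $(-\mathrm i,\mathrm i)$ and equals $\pi/4$ on the right unit semicircle. Hence $|w|=1$ on the diameter of $U$ and $|w|=e^{\pi K/4}$ on its arc. Also $w(1)\ge e^{K\phi-2}$, because $\arctan$ is $1$-Lipschitz on $\mathbb R$. Cauchy's formula gives
$$\sigma_\star=\frac1{2\pi\mathrm i}\int_{\partial U}\frac{w(z)}{w(1)}\,\frac{\sigma(z)}{z-1}\,dz .$$

The diameter contributes $O(Ke^{-K\phi})$. The arc contributes $\mathbb E_\chi[m(z)\sigma(z)]$, where $m(z)$ is the multiplier in step 3. It satisfies $|m(z)|\le CKe^{K(\pi/4-\phi)}$.

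By Lemma C.1, replacing $\sigma(z)$ with $Y$ adds a bias of $O(K^2e^{-K\phi})$. After averaging, the standard deviation is also $O(K^2e^{-K\phi})$. Taking real parts does not increase the error.

Each level of the recursion makes one recursive call, one belief query and at most three gradient queries. The total cost is thus $O(K^3e^{\pi K/2})$. Choosing $K$ as in the proof of Theorem 3.2 gives the upper bound.

For the lower bound, let $\beta_0=\sqrt{\kappa^2-1}$ and $M=\left(\begin{smallmatrix}1&\beta_0\\-\beta_0&1\end{smallmatrix}\right)$. Then $\mathcal G(M)\subseteq\mathcal G_\kappa^{\rm quad}$. The eigenvalues of $\Gamma$ are $\pm\mathrm i\beta_0$, and $\vartheta(\pm\mathrm i\beta_0)=2\arcsin(1/\kappa)$. Apply Theorem 3.3. ∎

## D Postponed Proofs in Section 5

**Proof of Theorem 5.1.** *Convergence.* Testing (1) with $\sigma=0$ and using strong monotonicity gives $\|\sigma_\star\|_q\le1$. Write $e^t=\sigma^t-\sigma_\star$ and $\bar\Delta^t=\Pi\Delta^t$. Put $\delta_0=1$, $\delta_t=\|\sigma^t-\sigma^{t-1}\|_q$ for $t\ge1$, and
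$$S_t=\sum_{s\le t}2^{s-t}\delta_s^2 .$$
Then $\|\bar\Delta^t\|_q\le\|\Delta^t\|_q\le\kappa\delta_t$ and $S_{t+1}=S_t/2+\delta_{t+1}^2$.

Let $\mathbb E_t$ condition on the seeds that determine $\sigma^0,\dots,\sigma^t$. The new samples are independent, so
$$g^t=T\sigma^t+\alpha\bar\Delta^t+\xi^t,\qquad\mathbb E_t\xi^t=0,\qquad\mathbb E_t\|\xi^t\|_q^2\le4\kappa^2S_t .$$
The projection step gives
$$\|e^{t+1}\|_q^2\le\|e^t\|_q^2-\delta_{t+1}^2-2\eta\langle g^t,e^{t+1}\rangle .$$
Substitute $T\sigma^t=T\sigma^{t+1}-\bar\Delta^{t+1}$. Strong monotonicity and (1) give $\langle T\sigma^{t+1},e^{t+1}\rangle\ge\|e^{t+1}\|_q^2$. With $u^t=\alpha\bar\Delta^t+\xi^t$, Young's inequality gives
$$-2\eta\langle u^t,e^{t+1}\rangle\le-2\eta\langle u^t,e^t\rangle+\tfrac12\delta_{t+1}^2+2\eta^2\|u^t\|_q^2 .$$
Define $V_t=\|e^t\|_q^2-2\eta\alpha\langle\bar\Delta^t,e^t\rangle$. Since $1+2\eta=1/\alpha$, these inequalities combine to
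$$\mathbb E_t\big[V_{t+1}/\alpha+\tfrac12\delta_{t+1}^2\big]\le V_t+10\eta^2\kappa^2S_t=V_t+\tfrac1{10}S_t .$$
Add $S_t/4$ to both sides and use $\alpha/2\ge5/12>7/20$. The quantity $\Phi_t=V_t+\frac\alpha2S_t$ then satisfies $\mathbb E_t\Phi_{t+1}\le\alpha\Phi_t$. Also,
$$2\eta\alpha|\langle\bar\Delta^t,e^t\rangle|\le\tfrac\alpha5\delta_t\|e^t\|_q\le\tfrac\alpha2\delta_t^2+\tfrac1{50}\|e^t\|_q^2 .$$
Hence $\Phi_t\ge0.98\|e^t\|_q^2$ and $\Phi_0\le1.7$, which gives $\mathbb E\|e^t\|_q^2\le2\alpha^t$.

*Cost.* Let $Q_t$ be the cost of evaluating $\sigma^0,\dots,\sigma^t$ at one type. A sample at level $s$ needs one belief query, at most two gradient queries, and the iterates up to time $s$ of the other $N-1$ players. Thus $Q_0=0$ and
$$Q_{t+1}\le Q_t+\sum_{s\le t}2^{t-s}\big(3+(N-1)Q_s\big).$$
Since $(N-1)(N+2)/N\le N+1$, induction gives $Q_t\le3((N+2)^t-1)$. Therefore
$$\mathsf e(\mathcal G_{\kappa,N})\le\frac{2\log(N+2)}{\log(1+1/(5\kappa))}\le(10\kappa+1)\log(N+2)\le11\kappa\log(N+2).$$

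*Lower bounds.* We can always add players whose cost is $x_i^2/2$. The bound $p_\kappa$ then follows from Theorem 4.1. For the other bound we may assume that $N\ge4$ and $\beta=\sqrt{\kappa^2-1}>0$.

Let $h>N/4$ be the largest power of two with $2h\le N$. Let $H$ be the symmetric orthogonal Hadamard matrix of order $h$, with entries $\pm h^{-1/2}$. Let $H_k$ apply $H$ to the $k$-th coordinate of a function on $\mathbb Z_h^n$.

The types are pairs $(k,z)$ with $0\le k\le n$ and $z\in\mathbb Z_h^n$. Type $(k,z)$ belongs to player $(k\bmod2,\ \sum_jz_j\bmod h)$. A state consists of a uniform $k\in\{1,\dots,n\}$ and a uniform line of $\mathbb Z_h^n$ in direction $k$. The types in this state are $(k-1,z)$ and $(k,z)$ for $z$ on the line, which is one type for each of the $2h$ players.

Actions are scalars. Collect the actions at levels $k-1$ and $k$ into $x,y\in\mathbb R^h$, ordered by $z_k$. For $\xi:\mathbb Z_h^n\to\{\pm1\}$, let
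$$F=\big(x+\beta Hy-\mathbf 1_{k=1}h^{-1/2}\xi|_{\rm line},\ \ y-\beta Hx\big).$$
Each component is the player's own action plus a term independent of that action, so it is the derivative of a convex cost. The linear part is the identity plus a skew matrix of norm $\beta$. The game is therefore in $\mathcal G_{\kappa,N}$.

Write $\sigma_{[k]}$ for the equilibrium actions at level $k$. A type with $0<k<n$ occurs in two equally likely states, and any other type occurs in one. The equilibrium equations are
$$\sigma_{[0]}+\beta H_1\sigma_{[1]}=h^{-1/2}\xi,\qquad2\sigma_{[k]}+\beta H_{k+1}\sigma_{[k+1]}=\beta H_k\sigma_{[k-1]},\qquad\sigma_{[n]}=\beta H_n\sigma_{[n-1]} .$$
Define $a_n=1$, $a_{n-1}=1/\beta$ and $a_{k-1}=a_{k+1}+2a_k/\beta$. The solution is
$$\sigma_{[k]}=\frac{a_k}{\sqrt h\,(a_0+\beta a_1)}\,H_k\cdots H_1\xi .$$
Since $1/\beta\le\sinh(1/\beta)$, induction gives $0<a_{n-j}\le e^{j/\beta}$. Every action at level $n$ is thus a signed sum of all $h^n$ values of $\xi$, with coefficients of modulus at least $c\,e^{-n/\beta}h^{-n/2}$.

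Choose the signs $\xi$ independently and uniformly. A gradient query reveals at most $h$ of them, so $h^{n-1}/2$ queries leave at least half unseen. States involving level $n$ have probability $1/n$. For some $\xi$, the mean squared error is therefore at least $c\,e^{-2n/\beta}/n$. Letting $n\to\infty$ gives $\mathsf e(\mathcal G_{\kappa,N})\ge\beta\log h\ge\beta\log(N/4)$. ∎
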